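# Superlinear Lower Bounds for Two-Layer Sigmoid Networks with Arbitrary Weights and a Tiny Threshold Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We exhibit an explicit function of $n$ bits for which two-layer networks with the standard sigmoid need $\Omega(n^{3/2}/\lambda^2)$ hidden units and $\Omega(n^{5/2}/\lambda^2)$ connections. The weights may be arbitrary real numbers, and no separation of the output from zero is required. The one assumption is that the network's decisions are unchanged when any common amount between $0$ and $2^{-2^\lambda}$ is added to all hidden thresholds, where $\log_2 n\le\lambda\le n^{1/4}$. For piecewise polynomial activation functions with a bounded number of pieces and degree up to $2^\lambda$, the same bounds hold without this assumption. Earlier superlinear bounds on the number of sigmoid units required polynomially bounded output weights and inverse polynomial separation.

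---

Choosing a neural network for a classification task raises two questions: how many examples a network of a given size needs, and how large the network must be. For two-layer sigmoid networks with discrete inputs, Bartlett and Williamson [BW96] answered the first question to within a logarithmic factor, for all real weights. They did so by taking the exponentials of the weights as new parameters, which makes the network a rational function. Their bound on the VC-dimension implies that almost all Boolean functions need exponentially many hidden units. Much less is known about explicit functions, that is, functions computable in polynomial time.

Koiran [Koi96] showed how to turn VC-dimension bounds into size bounds for explicit functions. Fixing some of the inputs changes only the thresholds, so a function with many subfunctions needs many thresholds. For two-layer sigmoid networks with unrestricted weights, Li, Reichman, Williams and Wu [LRWW26] recently obtained $\Omega(n/\log n)$ units in this way. This count cannot give more than $n$, since there are at most $2^n$ ways to fix the inputs. For two-layer networks of threshold units, Kane and Williams [KW16] used random restrictions to prove that $n^{3/2}$ units and $n^{5/2}$ connections are needed, up to logarithmic factors. In [LRWW26] these bounds are extended to sigmoid networks with as many as three layers, provided that the weights above the first layer are polynomially bounded and the outputs have inverse polynomial separation. That proof restricts the network to a logarithmic number of variables, replaces most units by Taylor polynomials of low degree, and counts the possibilities. At higher precision the degree exceeds the number of variables, and the count gives nothing.

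In this note, we prove superlinear bounds for two-layer sigmoid networks with arbitrary real weights, assuming only that they tolerate a doubly exponentially small common shift of their hidden thresholds. We have not been able to remove this assumption. The proof has two new steps. The first replaces the sigmoid by a piecewise polynomial in $e^{\pm\alpha}$ with a small *relative* error in the output, however much the hidden units cancel each other. The second combines a random restriction with a signed average that removes most of the resulting units exactly, so that they need not be counted.

Write $\sigma(\alpha)=1/(1+e^{-\alpha})$. We say that a real-valued function $f$ *computes* $h:\{0,1\}^n\to\{0,1\}$ if $f(x)\ge0$ exactly when $h(x)=1$.

**Definition 1** *A two-layer network with $k$ hidden units is a function*

$$f(x)=a_0+d\cdot x+\sum_{i=1}^k a_i\,\phi_i(b_i\cdot x+b_{i0}),$$

*where $a_i,b_{i0}\in\mathbb R$, $d,b_i\in\mathbb R^n$ and $\phi_i:\mathbb R\to\mathbb R$. The net input of unit $i$ is $\alpha_i(x)=b_i\cdot x+b_{i0}$. The connections are the nonzero numbers among $a_1,\dots,a_k$ and the entries of $b_1,\dots,b_k$.*

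*In a sigmoid network, every $\phi_i$ is $\sigma$. Such a network computes $h$ with tolerance $\eta$ if, for each $s\in[0,\eta]$, it computes $h$ after $s$ has been added to all of $b_{10},\dots,b_{k0}$.*

*A function $\phi$ has type $(p,T)$ if $\mathbb R$ can be partitioned into at most $p$ intervals, on each of which $\phi$ is a real linear combination of the functions $\alpha^\mu e^{\nu\alpha}$ with integers $0\le\mu\le T$ and $|\nu|\le T$.*

Tolerance is a weaker requirement than the separation assumed in [MSS94] and later work. If $|f(x)|>\gamma\sum_{i\ge1}|a_i|$ for all $x$, then the network has tolerance $4\gamma$, because $\sigma'\le1/4$. In the other direction, the sign of $\sigma(\alpha+\epsilon\alpha')-\sigma(\alpha)$ is unaffected by every common shift, although its size tends to zero with $\epsilon$.

The hard function is the exclusive-or of Andreev's function [And87] and the inner product modulo two.

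**Definition 2** *Let $m=2^q$ be the largest power of two with $4m\le n$. Write the first $4m$ input bits as $y,z,u,v\in\{0,1\}^m$, and index the bits of $y$ by $\{0,1\}^q$. Fix $q$ disjoint blocks of $\lfloor m/q\rfloor$ consecutive bits of $z$, and let $J(z)\in\{0,1\}^q$ list their parities. Define*

$$h_n(x)=y_{J(z)}\oplus\bigoplus_{l=1}^m u_lv_l.$$

**Theorem 3** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all integers $\lambda$ with $\log_2n\le\lambda\le n^{1/4}$, every two-layer sigmoid network that computes $h_n$ with tolerance $2^{-2^\lambda}$ has at least $cn^{3/2}/\lambda^2$ hidden units and at least $cn^{5/2}/\lambda^2$ connections.*

For tolerance $2^{-n^{O(1)}}$, this gives $\Omega(n^{3/2}/\log^2n)$ units. The bound remains superlinear whenever $\lambda=o(n^{1/4})$. We derive it from the following result, which assumes neither tolerance nor separation.

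**Theorem 4** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $\lambda$ and $p$ be integers with $\log_2n\le\lambda\le n^{1/3}$ and $1\le p\le n$. Every two-layer network that computes $h_n$ with activation functions of type $(p,2^\lambda)$ has at least $cn^{3/2}/(p\lambda^2)$ hidden units and at least $cn^{5/2}/(p\lambda^2)$ connections.*

The proof uses three known results.

* Forster [For02]. Let $L$ be a linear space of real functions on $\{0,1\}^t$. Suppose that for each $w\in\{0,1\}^t$ some $g\in L$ satisfies $(-1)^{\xi\cdot w}g(\xi)>0$ for all $\xi$. Then $\dim L\ge2^{t/2}$.
* Erdős [Erd45]. Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform bits, and let $|c_l|\ge\omega>0$ for all $l$. Then $\sum_l c_l\epsilon_l$ lies in a given half-open interval of length $\omega$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.
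* Warren [War68]. Any $m$ real polynomials of degree at most $\Delta\ge1$ in $N$ variables take at most $(4e\Delta m)^N$ sign vectors in $\{-1,1\}^m$.

The restriction in Steps 1 and 3 below is that of [KW16], and the count in Step 4 follows [Koi96, BW96]. Distributions orthogonal to a space of functions, as in Step 2, are a standard way to rule out sign representations; see [ABFR94]. Here we apply one to a network that does compute the function, in order to remove most of its units while retaining all of the information in $y$.

**Proof of Theorem 4** Delete the units with $a_i=0$, and set any inputs after the first $4m$ to zero. We may assume that $k\le n^3\le2^{3\lambda}$, since otherwise both bounds hold. Put

$$T=2^\lambda,\qquad t=20\lambda,\qquad r=q+t.$$

Then $r\le21\lambda\le\sqrt m$ for large $n$. Call a unit *wide* if at least $m/100$ of its weights from $u$ are nonzero, and *narrow* otherwise. We show that the number $k^*$ of wide units satisfies

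$$k^*\ge\frac{m^{3/2}}{128\,p\,t^2}.\tag{1}$$

Since $m>n/8$, this gives both bounds.

*Step 1: choosing the free positions.* Fix $t$ disjoint blocks of $\lfloor m/t\rfloor$ bits of $u$. Independently choose one uniformly random position from each of these blocks and from each of the $q$ blocks of $z$. Call these $r$ positions *free*. Each position is free with probability at most $2t/m$.

For a narrow unit, the number of free positions of $u$ at which its weight is nonzero is a sum of independent indicators with mean at most $t/50$. It is at least $t/4$ with probability at most

$$\frac{(t/50)^{t/4}}{(t/4)!}\le\left(\frac{4e}{50}\right)^{t/4}\le2^{-t/2}.$$

The probability that this happens for some narrow unit is at most $2^{3\lambda-10\lambda}<1/2$.

For each wide unit $i$, list the $2m$ positions of $(z,u)$ in order of nonincreasing $|b_{il}|$. Let $o_i(l)\in\{1,\dots,2m\}$ be the place of position $l$ in this list, and put

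$$\psi_i(l)=\bigl(1+\max\{o_i(l)-r,0\}\bigr)^{-1/2}.$$

Then $\sum_l\psi_i(l)\le r+2\sqrt{2m}\le4\sqrt m$, so the sum of $\psi_i$ over the free positions has expectation at most $8t/\sqrt m$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{i\text{ wide}}\ \sum_{l\text{ free}}\psi_i(l)\le\frac{16k^*t}{\sqrt m}.\tag{2}$$

We can therefore fix the free positions so that (2) holds and each narrow unit depends on fewer than $t/4=5\lambda$ free bits of $u$.

*Step 2: a signed average.* Let $\xi\in\{0,1\}^t$ denote the free bits of $u$, and let $\ell_i(\xi)$ be their contribution to the net input of unit $i$. Let $L$ be the linear span of the following functions of $\xi$:

* the affine functions;
* for each narrow unit, all functions of the bits of $\xi$ at which its weight is nonzero;
* for each wide unit $i$, the functions $\ell_i(\xi)^\mu e^{\nu\ell_i(\xi)}$ with integers $0\le\mu\le T$ and $|\nu|\le T$.

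Both $t+1$ and $(T+1)(2T+1)$ are at most $2^{5\lambda}$, so

$$\dim L\le(k+1)2^{5\lambda}\le2^{9\lambda}<2^{t/2}.$$

By Forster's theorem, there is a $w\in\{0,1\}^t$ for which the subspace $\{\xi\mapsto(-1)^{\xi\cdot w}g(\xi):g\in L\}$ misses the open positive orthant. By the separating hyperplane theorem, this subspace is orthogonal to a nonzero nonnegative vector. That is, there is a probability distribution $P$ on $\{0,1\}^t$ with

$$\sum_\xi P(\xi)(-1)^{\xi\cdot w}g(\xi)=0\qquad\text{for all }g\in L.\tag{3}$$

Set $v$ equal to $w$ at the free positions of $u$, and to zero elsewhere. The choices of $L$, $w$ and $P$ do not depend on the values of $y$, $z$ or $u$.

*Step 3: fixing the other bits.* Give the bits of $(z,u)$ that are not free independent uniform values. Call unit $i$ *active for $y$* if it is wide and its net input meets at least two of the intervals of $\phi_i$ as the $r$ free bits vary.

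Fix $y$ and a wide unit $i$. Start from an assignment of the free bits that minimizes the net input, and flip them one at a time to reach an assignment that maximizes it. This path can be chosen to depend only on the weights. If the unit is active, some step of the path crosses one of the at most $p-1$ boundaries between intervals.

Consider the step that flips position $l$, where $b_{il}\ne0$. It crosses a given boundary only if the contribution of the random bits lies in a certain half-open interval of length $|b_{il}|$. At least $\max\{o_i(l)-r,0\}$ of the random bits have weights of magnitude at least $|b_{il}|$. Conditioning on the others and applying Erdős's bound shows that the crossing has probability at most $\psi_i(l)$.

By (2), the expected number of units active for $y$ is at most $16pk^*t/\sqrt m$, for every $y$. Fix the random bits so that the average number of active units over all $y$ obeys the same bound. Put

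$$\kappa=\left\lfloor\frac{32pk^*t}{\sqrt m}\right\rfloor+1,$$

and call $y$ *good* if at most $\kappa$ units are active for it. At least $2^{m-1}$ strings $y$ are good.

*Step 4: counting.* For each $j\in\{0,1\}^q$, exactly one assignment of the free bits of $z$ gives $J(z)=j$. We can thus write the input as $(y,j,\xi)$, and then

$$h_n(y,j,\xi)=y_j\oplus(\xi\cdot w\bmod2),\qquad \alpha_i=\beta_i(y)+\gamma_i(j)+\ell_i(\xi),$$

where $\gamma_i(j)$ is the contribution of the free bits of $z$, and $\beta_i(y)$ collects the remaining terms. After a slight increase of $a_0$, we may assume that $f$ is nonzero on all binary inputs. Define

$$G_j(y)=\sum_\xi P(\xi)(-1)^{\xi\cdot w}f(y,j,\xi).$$

The numbers $(-1)^{\xi\cdot w}f(y,j,\xi)$ are all positive if $y_j=1$ and all negative if $y_j=0$. Hence the $m$ numbers $G_j(y)$ are nonzero, and their signs determine $y$.

Only active units contribute to $G_j(y)$. Indeed, as functions of $\xi$, the affine part of $f$ and the outputs of the narrow units lie in $L$. So does the output of a wide unit that is not active, because its net input stays in one interval and the span of the functions $\alpha^\mu e^{\nu\alpha}$ is invariant under translation of $\alpha$. By (3), all of these terms vanish exactly.

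For each good $y$, record its active units, together with the interval that contains the net input of each of them at each of the $2^r$ points $(j,\xi)$. As $\beta_i$ increases, the net input at a given point changes interval at most $p-1$ times. There are therefore at most $p2^r$ possibilities for one unit, and the number of records is at most

$$(1+kp2^r)^\kappa\le2^{28\lambda\kappa}.$$

For all $y$ with a given record, each $G_j(y)$ is the value of a fixed polynomial, of degree at most $2T$, in the at most $3\kappa$ quantities

$$\beta_i(y),\quad e^{\beta_i(y)},\quad e^{-\beta_i(y)}\qquad(i\text{ active}).$$

Treat these quantities as independent variables. By Warren's theorem, at most $(8eTm)^{3\kappa}\le2^{9\lambda\kappa}$ strings $y$ share a record. Consequently

$$2^{m-1}\le2^{37\lambda\kappa}\le2^{2t\kappa}.$$

For large $n$, this gives

$$\frac{32pk^*t}{\sqrt m}\ge\kappa-1\ge\frac{m-1}{2t}-1\ge\frac m{4t},$$

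which is (1). □

To pass to the sigmoid, we cannot simply add up the approximation errors of the separate units, since the output can be arbitrarily small compared with the weights $a_i$. Instead we use the same approximation in every unit and express the total error as a contour integral. The integrand is controlled by the change of variables of [BW96], applied to the common shift.

**Lemma 5** *Suppose that a sigmoid network with $k\ge1$ hidden units computes $h:\{0,1\}^n\to\{0,1\}$ with tolerance $\eta\in(0,1]$. Then there are $s\in[0,\eta]$ and a function $\phi$ of type $(2,T)$, with*

$$T=O\bigl(k\,(n+\log k+\log(1/\eta))\bigr),$$

*such that the network still computes $h$ when $s$ is added to every hidden threshold and $\sigma$ is replaced by $\phi$. The implied constant is absolute.*

**Proof** For each input $x$, consider the rational function of a complex variable

$$R_x(\zeta)=a_0+d\cdot x+\sum_{i=1}^k a_i\frac{e^{\alpha_i(x)}}{e^{\alpha_i(x)}+\zeta}.$$

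Then $f(x)=R_x(1)$, and adding $s$ to the hidden thresholds replaces $R_x(\zeta)$ by $R_x(e^{-s}\zeta)$. Either $R_x$ vanishes identically or it has at most $k$ zeros.

Put $\delta=\eta/(8k2^n)$. For each nonzero zero $\zeta_0$ of an $R_x$ that does not vanish identically, exclude the shifts $s$ with $\bigl|s+\ln|\zeta_0|\bigr|<\delta$. The excluded set has measure at most $\eta/4$. Choose $s\in[0,\eta]$ outside it, and from now on let $f$, $\alpha_i$ and $R_x$ refer to the shifted network. This network computes $h$, and all of the zeros just considered now satisfy

$$\bigl|\ln|\zeta_0|\bigr|\ge\delta.\tag{4}$$

In the same way, choose $\tau\in[0,1/2]$ with $|\alpha_i(x)-\tau|\ge\delta$ for all $i$ and $x$.

For a positive integer $T$, define

$$E(\omega)=\frac\omega{1+\omega}\left(\frac{1-\omega}2\right)^T,\qquad Q(\omega)=\frac\omega{1+\omega}-E(\omega).$$

The poles at $\omega=-1$ cancel, so $Q$ is a polynomial of degree $T$. Let

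$$\phi(\alpha)=\begin{cases}Q(e^\alpha)&\text{if }\alpha<\tau,\\ 1-Q(e^{-\alpha})&\text{if }\alpha\ge\tau.\end{cases}$$

This function has type $(2,T)$. If $\tilde f$ is the network with $\phi$ in place of $\sigma$, then

$$f(x)-\tilde f(x)=\sum_{\alpha_i(x)<\tau}a_iE(e^{\alpha_i(x)})-\sum_{\alpha_i(x)>\tau}a_iE(e^{-\alpha_i(x)}).\tag{5}$$

We bound the first sum. Write $\omega_i=e^{\alpha_i(x)}$ and $\rho=e^\tau$. Of the value of $\rho$, we use only that $e^{-1/2}\le\rho\le e^{1/2}$ and $|\ln(\omega_i/\rho)|\ge\delta$. Let $\Gamma$ be the positively oriented circle with diameter $[-\rho,1/2]$. The $i$th term of $R_x$ has residue $a_i\omega_i$ at $-\omega_i$, so

$$\sum_{\omega_i<\rho}a_iE(\omega_i)=\frac1{2\pi\sqrt{-1}}\oint_\Gamma\frac{R_x(\zeta)}{1-\zeta}\left(\frac{1+\zeta}2\right)^Td\zeta.$$

The radius of $\Gamma$ is less than $3/2$, and on $\Gamma$ we have $|1+\zeta|\le3/2$ and $1/2\le|1-\zeta|\le3$. Hence the sum has magnitude at most $3(3/4)^T\max_\Gamma|R_x|$.

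Next we show that

$$\max_\Gamma|R_x|\le(13/\delta)^{2k}\,|R_x(1)|.\tag{6}$$

This is clear if $R_x$ vanishes identically. Otherwise $R_x(1)\ne0$ by (4), and $R_x(\zeta)/R_x(1)$ is a product of at most $k$ factors $(\zeta-\zeta_0)/(1-\zeta_0)$, one for each zero, and at most $k$ factors $(1+\omega_i)/(\zeta+\omega_i)$, one for each pole. Every zero has $|1-\zeta_0|\ge1-e^{-\delta}\ge\delta/2$, so on $\Gamma$ a factor of the first kind has magnitude at most $1+6/\delta$. The distance from $-\omega_i$ to $\Gamma$ is

$$\min\{|\omega_i-\rho|,\ \omega_i+1/2\}\ge\delta/4,$$

so a factor of the second kind has magnitude at most $1+12/\delta$. This proves (6).

For the second sum in (5), apply the same argument, with $\rho=e^{-\tau}$, to

$$R_x(1/\zeta)=a_0+d\cdot x+\sum_{i=1}^ka_i-\sum_{i=1}^k a_i\frac{e^{-\alpha_i(x)}}{e^{-\alpha_i(x)}+\zeta}.$$

This function has the same form and the same value at $1$, and condition (4) is unchanged by taking reciprocals. Altogether,

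$$|f(x)-\tilde f(x)|\le6\,(3/4)^T(13/\delta)^{2k}\,|f(x)|.$$

For some $T=O(k\log(1/\delta))$, the right side is at most $|f(x)|/2$. Then $\tilde f(x)$ and $f(x)$ are both positive, both negative or both zero, for every $x$. □

**Proof of Theorem 3** Delete the units with $a_i=0$. At least one unit remains, since $h_n$ is not linearly separable, and as before we may assume that $k\le n^3\le2^{3\lambda}$. Lemma 5, with $\eta=2^{-2^\lambda}$, gives a network that computes $h_n$, has the same units and connections, and uses an activation function of type $(2,T)$ with $T=O(2^{4\lambda})$. For large $n$, we have $T\le2^{5\lambda}$ and $5\lambda\le n^{1/3}$. Apply Theorem 4 with $p=2$ and with $5\lambda$ in place of $\lambda$. □

Theorem 4 applies directly to threshold units, rectified linear units, exponential linear units and splines. It also covers the other common smooth activation functions, such as the error function, softplus, GELU and SiLU, if tolerance is replaced by a doubly exponentially small separation.

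**Corollary 6** *Suppose that $\phi:\mathbb R\to\mathbb R$ extends analytically to the strip $|\mathrm{Im}\,\alpha|\le1$, grows at most polynomially there, and approaches an affine function exponentially fast at each end of the real line. For $n$ sufficiently large in terms of $\phi$, and for $\lambda$ as in Theorem 3, the bounds of that theorem hold for every two-layer network with activation function $\phi$ that computes $h_n$ and satisfies $|f(x)|>2^{-2^\lambda}\sum_{i\ge1}|a_i|$ for all $x$.*

**Proof** For some $M=O(2^\lambda)$ with $M\ge2^\lambda$, the two affine functions approximate $\phi$ to within $2^{-2^\lambda}$ outside $[-M,M]$. Apply Bernstein's approximation theorem to the ellipse with foci $\pm M$ and semiminor axis $1$. It gives polynomials of degree $T$ with error $M^{O(1)}(1+1/M)^{-T}$ on $[-M,M]$, so $T=O(M^2)$ suffices for the same accuracy there. Replacing $\phi$ by the resulting function of type $(3,2^{3\lambda})$ changes no decision, and Theorem 4 applies. □

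All of these bounds persist if up to $2^\lambda$ Gaussian radial basis function units, with arbitrary centres, widths and output weights, are added to the network and left uncounted. Each is a product of functions of single inputs, so it adds at most one to $\dim L$ in Step 2. In Lemma 5 it only changes the constant term of $R_x$. Also, a two-layer threshold network can be simulated with tolerance $1$ by a sigmoid network with the same units and connections, by making all inequalities strict and scaling up the hidden weights. Raising the exponents in Theorem 3 would therefore raise those of [KW16].

For sigmoid networks with no tolerance assumption, we obtain only a linear bound. Fix $y$ and $z$, increase $a_0$ slightly, and multiply $f$ by $\prod_i(1+e^{-\alpha_i})$. As a function of $u$, the result lies in a space of dimension at most $2^{k+1}$ that does not depend on $v$, so Forster's theorem gives $k\ge m/2-1$. Whether a superlinear bound holds in that model remains open. By Theorem 3, for fixed $0<\epsilon<1/4$ and large $n$, any sigmoid network that computes $h_n$ with at most $n^{1+\epsilon}$ hidden units must fail under some common shift of its thresholds of size at most $2^{-2^{\lfloor n^{1/4-\epsilon}\rfloor}}$.
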